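# Where Blackwell Optimal Strategies Exist in Markov Decision Processes with Partial Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite Markov Decision Process with partial observation has Blackwell ε-optimal strategies for every ε > 0. We study the initial distributions at which ε can be removed, in three senses: some strategy is zero-optimal; some strategy does as well as each rival for all discount factors near one; some strategy is ε-optimal for every ε > 0.

We prove that these distributions form an $F_\sigma$ set, a coanalytic set and an analytic set, each contained in the next. Conversely, every such chain of subsets of $[0,1]$ occurs on an edge of the simplex, in a finite process with real data and no signals. In one explicit process with thirteen states and rational data, the last two sets are not Borel.

## 1. Introduction

When the state of a finite Markov Decision Process (MDP) is observed, one strategy is optimal for all discount factors near one (Blackwell [1]). Rosenberg, Solan and Vieille [12] showed that an approximate version survives under partial observation. For each initial distribution and each $\varepsilon>0$, one strategy is ε-optimal for all long horizons and all discount factors near one. They showed by example that ε cannot be set to zero, and asked whether one strategy can serve for all $\varepsilon>0$.

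Here we describe the sets of initial distributions at which their theorem can be improved. There are three natural requirements. The strongest is zero-optimality, as defined in [12]. The weakest is ε-optimality for every $\varepsilon>0$. Between them lies the notion of Blackwell optimality that is customary for infinite state spaces [5, 7], in which the threshold on the discount factor may depend on the rival strategy.

We show that these requirements hold on an $F_\sigma$ set, an analytic set and a coanalytic set, respectively. For initial distributions carried by two given states, nothing more is true in general: any three sets of these types, nested in the right order, come from a single finite MDP. We also give a thirteen-state MDP with rational data in which the two larger sets are not Borel. In that MDP, no test built from continuous functions of the initial distribution by countably many limits and comparisons can tell whether a Blackwell optimal strategy exists.

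Most later work on [12] concerns $\varepsilon>0$. Renault [11] enlarged the class of models. Venel and Ziliotto [14] showed that pure strategies suffice, and Chatterjee, Saona and Ziliotto [4] that finite memory does. Approximating the value is undecidable [9], although the value is a Lipschitz function of the initial distribution. The closest work on removing ε is by Venel [13]. He answered the question of [12] positively when there are no signals and the transitions commute, and he reported a four-state example, due to Gimbert, in which the answer is negative. We know of no earlier description of the sets on which optimal strategies exist. Non-Borel sets are familiar in dynamic programming on uncountable spaces (see [2, 15]), but there they arise from Borel data rather than from finitely many rational numbers.

Our construction uses three known devices. Rabin's probabilistic automaton [10] turns a sequence of digits into a probability. A quadratic scoring rule [3] then forces the decision maker to write out the digits of the initial distribution. Finally, we use the two-tape coding of trees by which Finkel [6] obtained a non-Borel relation recognized by a finite automaton. The results on Blackwell optimality and zero-optimality need further arguments, because these notions depend on how fast the payoff approaches its limit. The coanalytic upper bound is not apparent from the definition either, which has the form "there is a strategy such that, for every strategy, …".

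The results are stated in Section 2. Section 3 describes a five-state example from which the others are assembled, and Section 4 collects the set-theoretic tools. The thirteen-state MDP is studied in Section 5. It is one ingredient of the general characterization, which is proved in Section 6.

## 2. The model and the main results

We use the notation of [12]. A finite MDP with partial observation has finite sets $\Omega$, $A$, $S$ of states, actions and signals, a transition rule $q:\Omega\times A\to\Delta(S\times\Omega)$ and a payoff function $r:\Omega\times A\to[0,1]$. The first state has law $x\in\Delta(\Omega)$. The decision maker knows $x$, and observes only past actions and signals. There are *no signals* if $|S|=1$.

Strategies are behavioral. They form a set $\Sigma$ that is compact and metrizable in the product topology. The $n$-stage and discounted payoffs are
$$\gamma_n(x,\sigma)=\mathbf E_{x,\sigma}\Big[\frac1n\sum_{m=1}^n r(\omega_m,a_m)\Big],\qquad \gamma_\lambda(x,\sigma)=\mathbf E_{x,\sigma}\Big[(1-\lambda)\sum_{m\ge1}\lambda^{m-1}r(\omega_m,a_m)\Big].$$
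Their maxima over $\Sigma$ are $v_n(x)$ and $v_\lambda(x)$. A strategy $\sigma$ is *ε-optimal* at $x$ if $\gamma_n(x,\sigma)\ge v_n(x)-\varepsilon$ for all large $n$ and $\gamma_\lambda(x,\sigma)\ge v_\lambda(x)-\varepsilon$ for all $\lambda$ near one. By Theorem 1 of [12], $v_n(x)$ and $v_\lambda(x)$ have a common limit $v(x)$, and ε-optimal strategies exist for every $x$ and every $\varepsilon>0$.

**Definition 1.** At the initial distribution $x$, a strategy $\sigma$ is

- *zero-optimal* if it is ε-optimal for $\varepsilon=0$;
- *Blackwell optimal* if for every $\tau\in\Sigma$ there is $\lambda_0<1$ such that $\gamma_\lambda(x,\sigma)\ge\gamma_\lambda(x,\tau)$ for all $\lambda\in(\lambda_0,1)$;
- *limit optimal* if it is ε-optimal for every $\varepsilon>0$.

We write $\mathcal Z$, $\mathcal B$ and $\mathcal L$ for the sets of those $x$ at which a strategy of the respective kind exists.

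By the theorems of Abel and of Hardy and Littlewood, limit optimality is equivalent to $\gamma_n(x,\sigma)\to v(x)$, and also to $\gamma_\lambda(x,\sigma)\to v(x)$.

A set is $F_\sigma$ if it is a countable union of closed sets. It is *analytic* if it is the projection of a Borel subset of a product of Polish spaces, and *coanalytic* if its complement is analytic.

**Theorem 1.**

(a) *In every finite MDP with partial observation, $\mathcal Z\subseteq\mathcal B\subseteq\mathcal L$. The set $\mathcal Z$ is $F_\sigma$, the set $\mathcal B$ is coanalytic, and the set $\mathcal L$ is analytic.*

(b) *Let $F\subseteq C\subseteq E\subseteq[0,1]$, where $F$ is $F_\sigma$, $C$ is coanalytic and $E$ is analytic. There is a finite MDP with real data and no signals, with two distinguished states $\omega^0,\omega^1$, such that $x_p=(1-p)\delta_{\omega^0}+p\delta_{\omega^1}$ satisfies*
$$x_p\in\mathcal Z\iff p\in F,\qquad x_p\in\mathcal B\iff p\in C,\qquad x_p\in\mathcal L\iff p\in E.$$

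Real data are unavoidable in (b), since there are uncountably many triples. When $F$ is empty, one rational MDP accommodates all pairs $(C,E)$, on different segments.

**Theorem 2.** *There is an MDP $\Gamma^*$ with no signals, 13 states, 78 actions, rational transitions and payoffs in $\{0,1\}$, with the following properties.*

(a) *Let $C\subseteq E\subseteq[0,1]$, with $C$ coanalytic and $E$ analytic. There is an affine map $x:[0,1]\to\Delta(\Omega)$ such that $x^{-1}(\mathcal Z)=\emptyset$, $x^{-1}(\mathcal B)=C$ and $x^{-1}(\mathcal L)=E$. In particular, neither $\mathcal B$ nor $\mathcal L$ is Borel.*

(b) *There is a segment contained in $\mathcal L$ on which no Borel map into $\Sigma$ selects a limit optimal strategy at every point.*

**Comment 1.** The proofs also apply if zero-optimality is defined by the condition on discounted payoffs alone, as in [1].

**Comment 2.** With no signals, a pure strategy is a sequence of actions, which we call a *play*. Every strategy induces a probability distribution over plays, and its payoffs are the corresponding averages. We use this without further mention.

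**Open problems.** We do not know the least number of states for which $\mathcal B$ or $\mathcal L$ can fail to be Borel. Nor do we describe the triples $(\mathcal Z,\mathcal B,\mathcal L)$ that can occur on the whole simplex rather than on an edge.

## 3. An example

Fix a base $b\ge2$. A *register* has three states $U,V,W$ with payoff 0, and two absorbing states $\oplus$ and $\ominus$ with payoffs 1 and 0. There are no signals. An action is a digit $d\in\{0,\dots,b-1\}$. With $\bar d=b-1-d$, the transitions are as follows, the remaining probability going to $\ominus$.

| from \ to | $U$ | $V$ | $W$ | $\oplus$ |
|---|---|---|---|---|
| $U$ | $1/b$ | 0 | 0 | $d/b$ |
| $V$ | 0 | $1/b$ | 0 | $\bar d/b$ |
| $W$ | $\bar d/b^2$ | $d/b^2$ | $1/b^2$ | $d\bar d/b^2$ |

To *write* a finite word $w$ is to apply its digits in order. The numbers that have an expansion beginning with $w$ form a closed interval of length $h=b^{-|w|}$. Let $c$ be its midpoint. For $\theta\in[0,1]$, set
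$$\varphi(\theta)=1-\theta+\theta^2,\qquad \ell(\theta,w)=(c-\theta)^2+h-h^2/4.$$
The register is *loaded with $\theta$* if $U,V,W$ carry the masses $\theta,1-\theta,1$. The total mass is then 2, and we normalize later.

**Lemma 1.** *If the register is loaded with $\theta$ and $w$ is written, the mass on $\oplus$ is $\varphi(\theta)-\ell(\theta,w)$.*

*Proof.* From $U$, the probability of having reached $\oplus$ is $\sum_i w_ib^{-i}=c-h/2$. From $V$, it is $1-c-h/2$. The state $W$ simulates two independent chains started at $U$ and $V$, and leads to $\oplus$ when both do. The mass on $\oplus$ is therefore
$$\theta\Big(c-\frac h2\Big)+(1-\theta)\Big(1-c-\frac h2\Big)+\Big(c-\frac h2\Big)\Big(1-c-\frac h2\Big)=\varphi(\theta)-\ell(\theta,w).\qquad\square$$

The following properties come from the formula for $\ell$ and the fact that $\oplus$ is absorbing.

- **(R1)** The loss $\ell(\theta,w)$ does not increase when $w$ is extended. It is at least $3h/4$. It is at most $h$ if $w$ is a prefix of an expansion of $\theta$.
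- **(R2)** Among words of a given length, the prefixes of expansions of $\theta$ minimize the loss.
- **(R3)** Along a sequence of words, each a prefix of the next, the loss tends to zero if and only if the words grow to an infinite expansion of $\theta$.

Thus a limit optimal strategy has to write out the digits of its own initial distribution, and may never stop doing so.

## 4. Preliminaries

Let $\mathcal N=\{0,1,2,\dots\}^{\mathbf N}$. For $z\in\{0,1\}^{\mathbf N}$, write $[z]=\sum_i z_i2^{-i}$. Analytic and coanalytic sets are stable under countable unions, countable intersections and Borel preimages, and $[0,1]$ has non-Borel subsets of both kinds. We need three more facts from [8].

- **(K1)** Every analytic set $Y\subseteq\{0,1\}^{\mathbf N}$ is the projection of a closed subset of $\{0,1\}^{\mathbf N}\times\mathcal N$. Hence there is a Borel map $z\mapsto T(z)$ into the nonempty trees on the integers, such that $z\in Y$ if and only if $T(z)$ has an infinite branch (Sections 14.A and 25.A).
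- **(K2)** Every Borel subset of a Polish space is the image of a closed subset of $\mathcal N$ under a continuous injection (Theorem 13.7).
- **(K3)** Given countably many coanalytic sets $C_i$, there are pairwise disjoint coanalytic sets $C_i'\subseteq C_i$ with the same union. On the other hand, some two disjoint coanalytic sets cannot be separated by a Borel set (Theorem 35.1). By Borel isomorphism, these two may be taken in $[0,1]$.

The first lemma represents part of an analytic set so that the points of a given coanalytic subset have unique witnesses. Its proof is the classical comparison of two trees by rank.

**Lemma 2.** *Let $C\subseteq E\subseteq[0,1]$, with $C$ coanalytic and $E$ analytic. There is a closed set $G_0\subseteq\{0,1\}^{\mathbf N}\times\mathcal N$ such that the number of pairs $(z,u)\in G_0$ with $[z]=p$ is one for $p\in C$ and zero for $p\notin E$.*

*Proof.* By (K1), choose trees $T(z)$ and $T'(z)$ that have an infinite branch exactly when $[z]\notin C$ and $[z]\in E$, respectively. Restrict $z$ to a Borel set that contains exactly one expansion of each $p$.

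Consider the pairs $(z,J)$ in which $J\subseteq T(z)\times T'(z)$ contains the pair of roots and satisfies, for all $(s,s')\in T(z)\times T'(z)$,
$$(s,s')\in J\iff\text{for every child $t$ of $s$ there is a child $t'$ of $s'$ with }(t,t')\in J.\tag{1}$$
These pairs form a Borel set, since $J$ is a subset of a fixed countable set.

Suppose $[z]\in C$. Then $T(z)$ is well-founded, so (1) has exactly one solution. Moreover $T'(z)$ has an infinite branch. By well-founded induction on $s$, the solution contains $(s,s')$ whenever $s'$ lies on that branch. In particular it contains the pair of roots.

Suppose $[z]\notin E$. Then $T(z)$ has an infinite branch. Following it and applying (1), we would obtain from any admissible $J$ an infinite branch of $T'(z)$. Hence there is no such $J$.

By (K2), our Borel set is the image of a closed set $Y\subseteq\mathcal N$ under a continuous injection $u\mapsto(z(u),J(u))$. Take $G_0=\{(z(u),u):u\in Y\}$. □

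We next store a closed set in the infinite binary tree, whose branches are the sequences of bits. A *labeling* gives each node other than the root one of the labels $0$, $1$, $\square$ (blank). Set $k_0=0$ and $k_n=3^n$ for $n\ge1$. *Epoch $n$* consists of the levels $k$ with $k_{n-1}<k\le k_n$. For $y\in\mathcal N$, let
$$n_i(y)=\sum_{j\le i}(y_j+2),\qquad i\ge1.$$
The map $y\mapsto\{n_1(y),n_2(y),\dots\}$ is a bijection from $\mathcal N$ onto the infinite subsets of $\{2,3,\dots\}$ that contain no two consecutive integers.

**Lemma 3.** *Let $G\subseteq\{0,1\}^{\mathbf N}\times\mathcal N$ be closed. There is a labeling with an entirely blank branch, and a bijection $(z,y)\mapsto\xi(z,y)$ from $G$ onto the branches with infinitely many nonblank labels, with the following property. Along $\xi(z,y)$, the nonblank labels fill exactly the epochs $n_1(y),n_2(y),\dots$ and form the sequence $z$.*

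*Proof.* Along any branch, call epoch 1 *idle*. Call epoch $n\ge2$ *active* if epoch $n-1$ is idle and ends with the bit 1, and idle otherwise. The status of the epoch of a node depends only on that node.

Define $\xi(z,y)$ by filling the epochs $n_i(y)$ with the successive bits of $z$, putting a 1 at the end of each epoch $n_i(y)-1$, and putting 0 elsewhere. Its active epochs are exactly the $n_i(y)$. The map $\xi$ is continuous and injective.

Label a node with its last bit if it belongs to an active epoch and lies on $\xi(z,y)$ for some $(z,y)\in G$. Leave all other nodes blank. The branch $00\cdots$ is blank, and for $(z,y)\in G$ the branch $\xi(z,y)$ carries the required labels.

Now let $\zeta$ be a branch with infinitely many nonblank labels. It is a limit of branches $\xi(z^m,y^m)$ with $(z^m,y^m)\in G$. It has infinitely many active epochs, whose positions and bits define a pair $(z,y)$. Each coordinate of this pair is determined by a finite prefix of $\zeta$, so $(z^m,y^m)\to(z,y)$. Hence $(z,y)\in G$ and $\zeta=\xi(z,y)$. □

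## 5. The case of thirteen states

In this section we prove Theorem 2.

The MDP $\Gamma^*$ has three registers, which share the states $\oplus$ and $\ominus$. Register 0 has base 2. Registers 1 and 2 have base 4, and we denote their digits by $0,1,\square,\#$. The first three of these are the labels. There are also two *control states* $\kappa_1,\kappa_2$. The payoff is 1 at $\oplus,\kappa_1,\kappa_2$ and 0 at the other ten states.

An action writes a word, possibly empty, on each register within a single stage. For $i\in\{1,2\}$ and $i'=3-i$, the actions of *type $i$* are the following.

- A *skip* writes one label on register $i$ and two labels on register $i'$. It leaves $\kappa_i$ in place.
- A *turn* writes $\#$ on register $i$ and one or two labels on register $i'$. If the last of these labels is not blank, it is also written on register 0. A turn sends $\kappa_i$ to $\kappa_{i'}$.

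Every action of type $i$ sends $\kappa_{i'}$ to $\ominus$. There are $2(27+12)=78$ actions.

Fix a closed set $G$ and the labeling of Lemma 3. Following the idea of [6], number the nodes of each level $k$ from 1 to $2^k$, so that the children of node $j$ receive the numbers
$$2(2^k-j)+1\quad\text{and}\quad2(2^k-j)+2.\tag{2}$$
Let $w_k$ list the labels of level $k$ in this order. Let $\theta_1$ and $\theta_2$ have the base-4 expansions
$$\#\,w_2\,\#\,w_4\,\#\cdots\qquad\text{and}\qquad w_1\,\#\,w_3\,\#\cdots.$$
Neither sequence is eventually constant, so these expansions are unique.

To define $x(p)$, load registers 0, 1, 2 with $p,\theta_1,\theta_2$, put mass 1 on $\kappa_1$, and divide by 7. The map $p\mapsto x(p)$ is affine.

A play is *faithful* if it never sends the control mass to $\ominus$, and writes on registers 1 and 2 only prefixes of the expansions of $\theta_1$ and $\theta_2$.

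**Lemma 4.** *Faithful plays correspond bijectively to branches of the tree. A faithful play writes on register 0 the nonblank labels of its branch, each upon arrival at its node. It needs at most $2^k$ stages to pass from level $k$ to level $k+1$, and at least $2^{k-2}$ stages to reach level $k\ge2$.*

*Proof.* Let $i=1$ for even $k$ and $i=2$ for odd $k$. Say that the play *arrives at node $j$ of level $k$* when the following hold:

- the control mass is on $\kappa_i$;
- register $i$ has been written up to the $j$th letter of $w_k$;
- register $i'$ has been written up to the point where $w_{k+1}$ begins.

The initial position, with nothing written, counts as arrival at the root.

From such a position, faithfulness forces $2^k-j$ skips, with prescribed labels, and then a turn. The only freedom is whether the turn writes one label or two. By (2), this is the choice of a child, at which the play then arrives. The passage takes $2^k-j+1\le2^k$ stages.

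On arrival at level $k\ge2$, all $2^{k-1}$ letters of $w_{k-1}$ have been written, at most two per stage. □

Set $\bar v=(1+\varphi(p)+\varphi(\theta_1)+\varphi(\theta_2))/7$. By Lemma 1, a play $f$ earns $\bar v-R_t(f)/7$ in expectation at stage $t+1$. Here the *regret* $R_t(f)\ge0$ is the sum of the three losses after $t$ actions, plus 1 if the control mass has been lost. Regrets are uniformly bounded, and $R_t(f)$ converges to a limit $R_\infty(f)$. For every strategy $\sigma$,
$$\gamma_\lambda(x(p),\sigma)=\bar v-\frac{1-\lambda}{7}D_\lambda(\sigma),\qquad\text{where }D_\lambda(\sigma)=\mathbf E_\sigma\sum_{t\ge0}\lambda^tR_t.$$
Both $\gamma_n(x(p),\sigma)$ and $\gamma_\lambda(x(p),\sigma)$ converge to $\bar v-\mathbf E_\sigma[R_\infty]/7$.

Call a play *good* if $R_\infty=0$.

**Proposition 1.** *The good plays correspond bijectively to the pairs $(z,y)\in G$ with $[z]=p$. One has $v(x(p))=\bar v$, and a strategy is limit optimal if and only if its play is good almost surely.*

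*Proof.* By (R3), a play is good if and only if it is faithful and writes an infinite expansion of $p$ on register 0. The first assertion follows from Lemmas 3 and 4.

Let $f^m$ follow the blank branch for $m$ stages and then use only turns of the appropriate types, each with the next binary digit of $p$ as its single label. Every action writes at least one digit on each of registers 1 and 2. Hence, by (R1),
$$R_t(f^m)\le3\quad(t<m),\qquad R_t(f^m)\le2^{m-t}+2\cdot4^{-m}\quad(t\ge m).\tag{3}$$
Thus $R_\infty(f^m)\to0$. Since no expected stage payoff exceeds $\bar v$, the value is $\bar v$. The last assertion follows. □

We now compare limit optimal strategies at the discount factors $\lambda_n=1-2^{-k_n}$. The next proposition says that a good play does far better at $\lambda_n$ if epoch $n$ is active, and that no strategy enjoys this advantage for all large $n$.

**Proposition 2.**

(i) *If $\sigma$ is limit optimal, then $D_{\lambda_n}(\sigma)\ge4^{k_{n-1}}/16$ for all $n$ in some infinite set $N(\sigma)$.*

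(ii) *If $f$ is good and epoch $n$ is active on its branch, then $D_{\lambda_n}(f)\le(k_n+5)2^{k_{n-1}}$.*

*Proof.* (i) Take a good play on which epoch $n\ge2$ is idle, and let $t<2^{k_n-2}$. By Lemma 4, at most $k_{n-1}$ digits have been written on register 0 after $t$ actions. So $R_t\ge\frac34\,2^{-k_{n-1}}$. Also $\lambda_n^t\ge\frac34$. Since $k_n=3k_{n-1}$,
$$D_{\lambda_n}\ge\tfrac9{16}\,2^{k_n-2-k_{n-1}}\ge4^{k_{n-1}}/8.$$
Two consecutive epochs are never both active. Hence infinitely many epochs are idle with probability at least $1/2$ under $\sigma$.

(ii) Registers 1 and 2 contribute at most $2\sum_t4^{-t}<3$. For register 0 we use Lemma 4 and (R1).

- The stages before arrival at level $k_{n-1}$ contribute at most $2^{k_{n-1}}$.
- For $k_{n-1}\le k<k_n$, at most $2^k$ stages are spent at level $k$, each with loss at most $2^{k_{n-1}-k}$. Each such level contributes at most $2^{k_{n-1}}$.
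- The remaining stages contribute at most $2^{k_{n-1}-k_n}/(1-\lambda_n)=2^{k_{n-1}}$.

The sum of these bounds is at most $(k_n+5)2^{k_{n-1}}$. □

*Proof of Theorem 2.* A Blackwell optimal strategy is limit optimal, as one sees by comparing it with the plays $f^m$. A zero-optimal strategy is limit optimal by definition.

(a) Take $G_0$ from Lemma 2. The set $E\setminus C$ is analytic, so some closed set $G_1$ projects onto $\{z:[z]\in E\setminus C\}$. Let $G$ consist of the pairs $(z,y)$ such that
$$y_1=0\ \text{ and }\ (z,(y_2,y_3,y_4,\dots))\in G_0,\qquad\text{or}\qquad y_1=1\ \text{ and }\ (z,(y_2,y_4,y_6,\dots))\in G_1.$$
This set is closed. By Proposition 1, $x(p)\in\mathcal L$ if and only if $p\in E$.

No strategy is zero-optimal at $x(p)$. Indeed, (3) gives $D_{\lambda_n}(f^{k_n})\le3k_n+4$. By Proposition 2(i), a limit optimal $\sigma$ fails to be $\lambda_n$-optimal for all large $n\in N(\sigma)$.

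It remains to decide whether $x(p)\in\mathcal B$ for $p\in E$.

*Case 1: $p\in C$.* There is exactly one good play $f$. Any strategy either produces $f$ almost surely or has a strictly smaller limit payoff. So $f$ is Blackwell optimal.

*Case 2: $p\in E\setminus C$.* Let $\sigma$ be limit optimal. Choose $(z,y)\in G$ with $[z]=p$ and $y_1=1$. The coordinates $y_3,y_5,\dots$ are unconstrained, so we can choose them successively to put $n_3(y),n_5(y),\dots$ in $N(\sigma)$. By Proposition 2, the corresponding good play $f$ satisfies $D_{\lambda_n}(f)<D_{\lambda_n}(\sigma)$ for infinitely many $n$. So $\sigma$ is not Blackwell optimal.

Since $C$ or $E$ may be chosen non-Borel and $p\mapsto x(p)$ is continuous, neither $\mathcal B$ nor $\mathcal L$ is Borel.

(b) Let $C_0,C_1\subseteq[0,1]$ be disjoint coanalytic sets that no Borel set separates. For $i=0,1$, let the closed set $G_i$ now project onto $\{z:[z]\notin C_i\}$. Let $G$ consist of the pairs $(z,y)$ with $y_1\in\{0,1\}$ and $(z,(y_2,y_3,\dots))\in G_{y_1}$. Every $p$ has a good play, so the segment $x([0,1])$ lies in $\mathcal L$.

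Suppose that $p\mapsto\sigma_p$ is Borel and that each $\sigma_p$ is limit optimal at $x(p)$. A good play has $y_1=0$ exactly when epoch 2 is active, and this is decided by a bounded number of initial actions. Hence the set of $p$ for which $y_1=0$ has positive probability under $\sigma_p$ is Borel. It contains $C_1$ and is disjoint from $C_0$, a contradiction. □

**Comment 3.** Along any play, the mass on the state $W$ of register 1 decreases strictly, so no posterior distribution occurs twice. Every play is therefore induced by a pure stationary strategy in the sense of [12]. On the above segments, the three sets do not change if the optimal strategy is required to be pure and stationary.

## 6. The general case

In this section we prove Theorem 1. We begin with the upper bounds, for which signals are allowed. The bound on $\mathcal B$ rests on the fact that all Blackwell optimal strategies at $x$ give the same expected stage payoffs. The Baire category theorem lets us locate this payoff sequence by coanalytic conditions.

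*Proof of Theorem 1(a).* Clearly $\mathcal Z\subseteq\mathcal B$. If $\sigma$ is Blackwell optimal, comparison with ε-optimal strategies gives $\gamma_\lambda(x,\sigma)\to v(x)$. So $\mathcal B\subseteq\mathcal L$.

The functions $\gamma_n,\gamma_\lambda,v_n,v_\lambda$ are continuous. For $N\ge2$, consider the pairs $(x,\sigma)$ such that $\sigma$ is optimal at $x$ for all $n\ge N$ and all $\lambda\ge1-1/N$. They form a compact set, and $\mathcal Z$ is the union of the projections of these sets. The set $\mathcal L$ is the projection of the Borel set $\{(x,\sigma):\gamma_n(x,\sigma)\to v(x)\}$.

We turn to $\mathcal B$. Let $P=[0,1]^{\mathbf N}$, with a compatible metric. Let $K(x)\subseteq P$ be the set of sequences of expected stage payoffs that strategies produce from $x$. The graph of $K$ is compact. For $s,t\in P$, write $t\preceq_Ns$ if
$$\sum_m\lambda^m(s_m-t_m)\ge0\qquad\text{for all }\lambda\in[1-1/N,1),$$
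and write $t\preceq s$ if this holds for some $N\ge2$. Each relation $\preceq_N$ is closed, and $\preceq$ is antisymmetric by the identity theorem for power series. Thus $x\in\mathcal B$ if and only if $K(x)$ has a greatest element, which is then unique. Call it $s^*(x)$.

*Step 1: coanalytic conditions on $x$.* Let $(O_j)$ be a countable base of $P$. Let $C_i$ be the set of $x$ with the following property.

> For every nonempty compact $M\subseteq K(x)$, there are $j$, $N$ and $s\in K(x)\cap\overline{O_i}$ such that $M\cap O_j\ne\emptyset$ and $t\preceq_Ns$ for all $t\in M\cap O_j$.

Give the compact sets $M$ the Hausdorff metric. The condition $M\subseteq K(x)$ is closed, and $M\cap O_j\neq\emptyset$ is open. For fixed $j,N$, the condition "$s\in K(x)\cap\overline{O_i}$ and $t\preceq_Ns$ for all $t\in M\cap O_j$" is closed in $(x,M,s)$. It remains closed after $s$ is projected out, since $P$ is compact. So the complement of $C_i$ is the projection of a Borel set, and $C_i$ is coanalytic.

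*Step 2: these conditions locate $s^*(x)$.* We claim that, for $x\in\mathcal B$,
$$x\in C_i\iff s^*(x)\in\overline{O_i}.\tag{4}$$
If $x\in C_i$, take $M=\{s^*(x)\}$. The resulting $s$ satisfies $s^*(x)\preceq s$, so $s=s^*(x)$. Conversely, any nonempty compact $M\subseteq K(x)$ is covered by the closed sets $\{t:t\preceq_Ns^*(x)\}$. By Baire's theorem one of them contains a nonempty set $M\cap O_j$, and we may take $s=s^*(x)$.

*Step 3: conclusion.* Let $I_m$ be the set of $i$ such that $O_i$ has diameter at most $1/m$. The set $X=\bigcap_m\bigcup_{i\in I_m}C_i$ is coanalytic, and it contains $\mathcal B$ by (4). For each $m$, (K3) gives disjoint coanalytic sets $C_{m,i}\subseteq C_i$, $i\in I_m$, with the same union as the $C_i$, $i\in I_m$.

Let $Y$ be the set of $x$ for which some sequence $(i_m)\in\prod_mI_m$ satisfies both of the following conditions:

1. $x\notin C_{m,i}$ for all $m$ and all $i\in I_m\setminus\{i_m\}$;
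2. the set $K(x)\cap\bigcap_m\overline{O_{i_m}}$ is empty, or contains a point $s$ such that $t\not\preceq s$ for some $t\in K(x)$.

Condition 1 is analytic. In condition 2, the first alternative is open by compactness and the second is analytic. So $Y$ is analytic.

For $x\in X$, exactly one sequence satisfies condition 1, namely the one with $x\in C_{m,i_m}$ for all $m$. If $x\in\mathcal B$, the set in condition 2 is then $\{s^*(x)\}$ by (4), so condition 2 fails. If $x\notin\mathcal B$, condition 2 holds, because $K(x)$ has no greatest element. Hence $\mathcal B=X\setminus Y$ is coanalytic. □

For part (b), we offer the decision maker an alternative to $\Gamma^*$, which is better when $p\in F$ and useless otherwise.

By a *family* we mean a finite MDP with no signals, whose payoffs are real numbers that depend only on the state, together with an initial distribution that is affine in $p$. Finitely many families with a common action set can be *added*: draw one of them uniformly, without telling the decision maker, and multiply the payoffs by their number. Expected stage payoffs then add up. Families with different action sets are added in the same way, using the product of the action sets. We regard a loaded register as a family with payoff $\varphi-\ell$, by halving its masses and doubling its payoffs.

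**Proposition 3.** *Let $F\subseteq[0,1]$ be $F_\sigma$. There is a family, called the* test, *with a distinguished action* pass, *such that for each $p$ there is a nonempty set of* correct *plays with the following properties.*

(i) *The expected stage payoffs of every play converge. All correct plays earn the same amount $g_t(p)$ at stage $t+1$, and no play earns more.*

(ii) *Every other play has a limit payoff strictly below $\lim_tg_t(p)$.*

(iii) *Call a stage* forced *if all correct plays pass at that stage. Some correct play passes only at forced stages. There are finitely many forced stages if and only if $p\in F$.*

*Proof.* Put $p'=(1+p)/3$. The set $\{p':p\in[0,1]\setminus F\}$ is the intersection of a decreasing sequence of open sets, the first of which is $(0,1)$. Each of these open sets is a union of open intervals with dyadic endpoints in $(0,1)$, with no point in more than two of them. To see this, cover each component by intervals $(e_i,e_{i+2})$, where $(e_i)_{i\in\mathbf Z}$ is increasing. List all these intervals, with multiplicity, as $(\alpha_j,\beta_j)$, $j\ge1$. Then
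$$p\in F\iff p'\in(\alpha_j,\beta_j)\text{ for only finitely many }j.\tag{5}$$

There are seven actions: the four pairs $(d,e)\in\{0,1\}^2$, and three *decisions*, called left, right and pass. The test is the sum of two families driven by the same actions.

The first is a register in base 7. The pair $(d,e)$ writes $1+2d+e$, and each decision writes 5. *Round $j$* consists of the pairs of binary digits of $\alpha_j$ and $\beta_j$, padded to a common length and with the least significant first, followed by a decision. We load the register with the number $\theta$ whose expansion is written by rounds $1,2,\dots$ in succession.

The second family has states $(\eta,X,Y)\in\{0,1\}^3$ with payoff 0, and absorbing states with payoffs $-1,0,1$. Initially $X=Y=0$, and $\eta=1$ with probability $p'$. Let $\rho=10^{-4}$. At each stage, absorption at 0 occurs with probability $1-\rho$. Otherwise a fair coin is tossed.

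- Under $(d,e)$, heads replaces $(X,Y)$ by $(d,e)$, and tails changes nothing.
- Under a decision, tails resets $(X,Y)$ to $(0,0)$. Heads causes absorption, with payoff $X-\eta$ for left, $\eta-Y$ for right and 0 for pass.

Call a play *honest* if it writes the expansion of $\theta$. Along an honest play, at the decision of round $j$, the means of $\eta,X,Y$ given no absorption are $p',\alpha_j,\beta_j$. So this decision changes all later expected payoffs by
$$\mu_j(\alpha_j-p'),\qquad\mu_j(p'-\beta_j)\qquad\text{or}\qquad0,\tag{6}$$
where $\mu_j>0$ does not depend on the decisions. Call a play *correct* if it is honest and always chooses a largest number in (6). Passing is the only such choice exactly when $p'\in(\alpha_j,\beta_j)$. Together with (5), this gives (iii).

Convergence of the stage payoffs is clear, and (6) gives the rest of (i) and (ii) among honest plays. Consider now a play whose first wrong digit occurs at stage $t$. Compare it with an honest play that has the same first $t-1$ actions, and set $h=7^{-t}$.

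All digits lie between 1 and 5, and a midpoint is obtained by appending $33\cdots$. Hence $\theta$, and the midpoint $c$ of any written word of length at least $t$, are at distance at least $h/6$ from every multiple of $h$. After $t$ actions, $|c-\theta|$ is at most $h/3$ for the honest play and at least $2h/3$ for the other. Later on, it is at most $h/21$ for the honest play and at least $h/3$ for the other.

The wrong digit thus costs at least $49^{-t}/10$ in the register at every stage after $t$. In the second family it gains at most $\sum_{s\ge t}\rho^s\le49^{-t}/20$. This proves (i) and (ii). □

*Proof of Theorem 1(b).* We define two families.

The family $\Gamma_1$ is the sum of the test, a binary register loaded with $p$, and a *monitor*. An action consists of an action of the test, one binary digit, and a choice of whether to *promise*. The monitor starts in the state "waiting". The first promise moves it to "bound". A pass at any later stage moves it to the absorbing state "broken". Its payoff is 0 in "bound" and $-1$ otherwise.

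The family $\Gamma_2$ is the sum of the test and of $\Gamma^*$, with separate actions. Here $\Gamma^*$ starts from the distribution $x(p)$ constructed for $(C,E)$ in Section 5. We first multiply its payoffs by 7 and subtract $1+\varphi(\theta_1)+\varphi(\theta_2)$, so that it pays $\varphi(p)-R_t$ at stage $t+1$.

In the final MDP, the states $\omega^0,\omega^1$ have payoff 0. The first action selects a *mode* $i\in\{1,2\}$ and sends $\omega^j$ to the initial distribution of $\Gamma_i$ for the parameter $j$. From $x_p$, it therefore starts $\Gamma_i$ with parameter $p$. Formally, an action specifies a mode and an action of each $\Gamma_i$, and irrelevant coordinates are ignored. An increasing affine change of all payoffs brings them into $[0,1]$ and affects none of the three notions, so we omit it.

Every play earns $\varphi(p)+g_t(p)-Q_t$ at stage $t+2$, for a *shortfall* $Q_t\ge0$ that converges to some $Q_\infty$. By (3), $Q_\infty$ can be made arbitrarily small in mode 2. So a strategy is limit optimal if and only if $Q_\infty=0$ almost surely, and every other strategy has a strictly smaller limit payoff.

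*Case 1: $p\notin F$.* In mode 1, a play that is correct in the test passes infinitely often. It either never promises or breaks its promise. Hence $Q_\infty>0$ for all plays in mode 1.

The limit optimal strategies are therefore those that choose mode 2, play the test correctly, and play a limit optimal strategy in $\Gamma^*$. For them $Q_t=R_t$. Both here and in $\Gamma^*$, a strategy is Blackwell optimal if and only if it is limit optimal and passes the comparison of Definition 1 against every limit optimal rival. By Theorem 2(a), $x_p\in\mathcal L$ if and only if $p\in E$, and $x_p\in\mathcal B$ if and only if $p\in C$. Comparison with the plays $f^{k_n}$, combined with a correct play of the test, shows as in Section 5 that $x_p\notin\mathcal Z$.

*Case 2: $p\in F$.* Let $T$ be the last forced stage of the test, or $T=1$ if there is none. Let $f^*$ choose mode 1, write an expansion of $p$, play the test correctly with passes only at forced stages, and first promise at stage $T$ of $\Gamma_1$. By (R1),
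$$\sum_tQ_t(f^*)\le T+2.$$
By (R2) and Proposition 3(i), $f^*$ does at least as well at every stage as any play in mode 1 that makes no promise before stage $T$.

The remaining plays form a compact set $\mathcal R$. We claim that $\sum_tQ_t=\infty$ on $\mathcal R$. A play in mode 1 that promises before stage $T$ either breaks its promise or is incorrect, so $Q_\infty>0$. In mode 2 we have $Q_t\ge R_t$. There $\sum_tR_t=\infty$, by Proposition 2(i) for good plays and because $R_\infty>0$ for the others.

The partial sums are continuous in the play and nondecreasing. By compactness, there is $n_0$ such that
$$\sum_{t<n_0}Q_t>2(T+2)\qquad\text{throughout }\mathcal R.$$
So $f^*$ does better than every play in $\mathcal R$ for all horizons $n>n_0$, and for all $\lambda$ with $\lambda^{n_0}\ge1/2$. It is therefore zero-optimal, and $x_p\in\mathcal Z\subseteq\mathcal B\subseteq\mathcal L$. Since $F\subseteq C\subseteq E$, the proof is complete. □

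**Comment 4.** Theorem 2(b) has no analogue for Blackwell optimality. In any finite MDP with partial observation, let $X_0\subseteq\mathcal B$ be Borel. For each $m$, the sets $C_{m,i}$ of Step 3 partition $X_0$ into countably many coanalytic sets. These are Borel by Souslin's theorem, so $s^*$ is Borel on $X_0$ by (4). The pairs $(x,\sigma)$ such that $x\in X_0$ and $\sigma$ produces $s^*(x)$ then form a Borel set with nonempty compact sections. Such a set has a Borel selector ([8], Theorem 18.18). Hence Blackwell optimal strategies can be chosen in a Borel way on $X_0$.
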